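# Exact covariance and the selection of excitation and measurement patterns for state-space tree networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies how to choose the excitation and measurement pattern (EMP) of a tree network whose modules are gains with a unit delay, under independent white excitations and measurement noises. We obtain the whole asymptotic covariance matrix in closed form, for every tree, every valid EMP, and arbitrary nonzero gains and positive variances. From it we find the minimal EMP of least covariance trace for uniformly excited crosses of any size. We do the same for two fully symmetric classes with gain $a$: branches with $|a|\ge1$, and rooted trees whose internal out-degrees are at least $k\ge3$ when $1/k\le a^2\le1-1/k$. Both lower limits on the gain are sharp. We also give a necessary and sufficient condition for the accuracy of a module to be independent of the other modules. For general trees with rational data, we show that finding the best minimal EMP is NP-hard and admits a fully polynomial approximation scheme.

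## 1. Introduction

A dynamic network is a collection of signals, the nodes, linked by dynamic systems, the modules. To identify the modules one must decide which nodes to excite and which to measure. This choice is the excitation and measurement pattern (EMP). For trees, Bazanella, Gevers and Hendrickx (2019) determined all EMPs that provide identifiability. The cheapest of them, called minimal, are exponentially many in the number of internal nodes, and their accuracies can be very different.

Mapurunga and Bazanella (2021) posed the problem of finding the minimal EMP whose asymptotic covariance matrix has the least trace. They treated branches with three and four nodes analytically and longer ones numerically, and recommended exciting the first half of a branch and measuring the second half. Branches with more general modules were considered in Mapurunga and Bazanella (2023). Earlier variance results for cascades are due to Wahlberg, Hjalmarsson and Mårtensson (2009).

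The closest work is Mapurunga and Bazanella (2026), hereafter [MB]. Its Theorems 6.1 and 6.2 find the best minimal EMP for two five-node trees, the cross and the inverted cross, in the fully symmetric case. Its Theorem 7.1 gives a sufficient condition for the variance of a module to equal the inverse of a signal-to-noise ratio (SNR). For other trees it proposes exciting nodes of large out-degree and measuring nodes of large in-degree, and tests this rule numerically on five nodes.

Here we treat trees of any size. Sections 2 to 4 fix the setting and express the information matrix as a sum over paths. Our main result, in Section 5, is the explicit inverse of this matrix for every tree and every valid EMP. In Section 6 we extend the cross theorems to arbitrary degrees and gains, and we find ranges of the gain in which the degree rule and the half-and-half rule hold or fail. Section 7 replaces the sufficient SNR condition by an exact one. Section 8 gives the hardness result and the approximation scheme, and Section 9 concludes.

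Two known ideas suggested the form of the inverse. One is the interpretation of variances as effective resistances (Bailey and Cameron, 2009). The other is the replacement of a complete bipartite resistor network by a double star, whose vertex-weighted version is due to Chen and Yan (see Liu et al., 2025, Section 2). Related closed forms occur for decomposable graphical models (Lauritzen, 1996) and quasi-independence models (Coons and Sullivant, 2021). Our proof is direct and does not rely on these results.

## 2. Network Setting

We use the model of [MB],

$$w(t)=Aw(t-1)+Br(t),\qquad y(t)=Cw(t)+\xi(t).$$

Its digraph has node set $\mathcal V$, with $n=|\mathcal V|\ge2$, and no isolated nodes. An edge $e=(u,v)$ carries the unknown gain $a_e=A_{vu}\neq0$. The selection matrices $B$ and $C$ correspond to the sets $\mathcal B$ of excited nodes and $\mathcal C$ of measured nodes, and the pair $(\mathcal B,\mathcal C)$ is the EMP.

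A *source* has no incoming edge, a *sink* has no outgoing edge, and all other nodes are *internal*. Paths are directed. A *tree* is any orientation of an undirected tree. It is *rooted* if it has one source and every other node has exactly one in-neighbor, its parent. A *branch* is a tree consisting of one path.

An EMP is *valid* if it makes the network generically identifiable. It is *minimal* if it minimizes $|\mathcal B|+|\mathcal C|$ among valid EMPs.

**Proposition 2.1** (Bazanella, Gevers and Hendrickx, 2019). *An EMP of a tree is valid if and only if*

$$\text{all sources are excited, all sinks are measured, and }\ \mathcal B\cup\mathcal C=\mathcal V. \tag{1}$$

The minimal EMPs of a tree are therefore those that satisfy (1) with $\mathcal B\cap\mathcal C=\emptyset$. Our covariance formula holds on a class larger than trees.

**Definition 2.1.** A digraph is *path-separated* if it is acyclic and no two distinct paths have the same first node, the same last node and the same length.

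Every tree is path-separated, since it has at most one path between any two nodes.

## 3. Identification Criterion

Throughout, the excitations $r_i$ and the noises $\xi_j$ are mutually independent, zero-mean, stationary white processes, and the noises are Gaussian. Their variances are $\sigma_i>0$ and $\lambda_j>0$. These numbers are given for every node before the EMP is chosen. Stability is automatic, because $A$ is nilpotent for an acyclic network.

Let $\psi_j(t)$ be the gradient of the noise-free signal $w_j(t)$ with respect to the gains. The information matrix per sample is

$$M=\sum_{j\in\mathcal C}\lambda_j^{-1}\,\mathbb E\,\psi_j(t)\psi_j(t)^T .$$

Put $P=M^{-1}$. With $N$ samples, the asymptotic covariance of the prediction error estimate is $P/N$ (Ljung, 1999). A minimal EMP is *optimal* if it minimizes $J=\operatorname{tr}P$ among minimal EMPs.

As in [MB], a network is *uniformly excited* if $\sigma_v=\sigma$ and $\lambda_v=\lambda$ for all $v$. It is *fully symmetric* if, in addition, all gains have the same magnitude. In that case we write $s=a_e^2$.

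## 4. The Information Matrix as a Sum over Paths

Let $b_v=\sigma_v$ for $v\in\mathcal B$, and $b_v=0$ otherwise. Let $c_v=1/\lambda_v$ for $v\in\mathcal C$, and $c_v=0$ otherwise. The *weight* of a path $\pi$ from $i$ to $j$ is $b_ic_j\prod_{e\in\pi}a_e^2$. The following lemma is the decomposition of [MB] into partial information matrices, written in terms of paths.

**Lemma 4.1.** *In a path-separated network, $M_{ef}=K_{ef}/(a_ea_f)$, where $K_{ef}$ is the total weight of the paths containing both $e$ and $f$.*

*Proof.* Write $a_\pi$ for the product of the gains on $\pi$, $|\pi|$ for its length and $i(\pi)$ for its first node. The entry $e$ of $\psi_j(t)$ is

$$\sum_{\pi}\frac{a_\pi}{a_e}\,r_{i(\pi)}(t-|\pi|),$$

where $\pi$ ranges over the paths from $\mathcal B$ to $j$ that contain $e$. Distinct paths ending at $j$ have distinct pairs $(i(\pi),|\pi|)$, so their input samples are uncorrelated. Taking expectations and summing over $j$ gives the claim. ∎

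## 5. Computing the Covariance Matrix

Define, by one forward and one backward pass through the network,

$$\bar p_v=\sum_{e=(u,v)}a_e^2p_u,\quad p_v=b_v+\bar p_v,\qquad \bar o_v=\sum_{e=(v,j)}a_e^2o_j,\quad o_v=c_v+\bar o_v. \tag{2}$$

Thus $p_v$ is the sum of $b_{i(\pi)}a_\pi^2$ over the paths ending at $v$, including the trivial path. It is the variance of $w_v$. Likewise $o_v$ is a sum over the paths starting at $v$, and it measures how well $v$ is seen by the sensors. Under (1) both are positive. Set

$$\alpha_v=\frac{\bar p_v}{p_v},\qquad \beta_v=\frac{\bar o_v}{o_v},\qquad \Delta_v=p_vo_v(1-\alpha_v\beta_v).$$

Expanding, and using $\mathcal B\cup\mathcal C=\mathcal V$, we get

$$\Delta_v=b_vo_v+c_v\bar p_v=c_vp_v+b_v\bar o_v>0. \tag{3}$$

**Theorem 5.1.** *Consider a path-separated network with an EMP satisfying (1), in particular any tree with any valid EMP. Then $M$ is invertible and, for each edge $e=(u,v)$,*

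$$P_{ee}=\frac1{p_uo_v}+a_e^2\left(\frac{\alpha_u}{\Delta_u}+\frac{\beta_v}{\Delta_v}\right). \tag{4}$$

*For distinct edges $e$ and $f$,*

$$P_{ef}=a_ea_f\cdot\begin{cases}\beta_v/\Delta_v&\text{if both enter a node }v,\\ \alpha_v/\Delta_v&\text{if both leave a node }v,\\ -1/\Delta_v&\text{if one enters }v\text{ and the other leaves }v,\\ 0&\text{if they have no common node.}\end{cases}$$

*Proof.* Let $g_v$ and $h_v$ be the indicator vectors of the edges entering and leaving $v$. Let $R$ be the diagonal matrix with $R_{ee}=1/(p_ua_e^2o_v)$ for $e=(u,v)$. Put

$$Q_v=\frac{\beta_vg_vg_v^T-g_vh_v^T-h_vg_v^T+\alpha_vh_vh_v^T}{\Delta_v},\qquad Q=R+\sum_vQ_v .$$

The theorem asserts that $P_{ef}=a_ea_fQ_{ef}$ for all $e,f$. By Lemma 4.1 this is equivalent to $QK=I$.

Fix an edge $f=(i,j)$, and let $z$ be column $f$ of $K$. Call a node *upstream* if it equals $i$ or has a path to $i$. Call it *downstream* if it equals $j$ or can be reached from $j$. By acyclicity no node is both. The vector $z$ is supported on three disjoint sets: $\{f\}$, the edges entering upstream nodes, and the edges leaving downstream nodes. In particular, $Q_vz=0$ if $v$ is neither upstream nor downstream.

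Let $v$ be upstream. Let $\eta_v$ be the sum of $a_\pi^2c_{\operatorname{end}(\pi)}$ over the paths $\pi$ that start at $v$ and contain $f$. In an acyclic digraph, a path ending at $v$ and a path starting at $v$ always concatenate to a path. Splitting paths at $v$ therefore gives

$$z_e=p_ua_e^2\eta_v\ \text{ for each } e=(u,v),\qquad g_v^Tz=\alpha_vp_v\eta_v,\qquad h_v^Tz=p_v\eta_v .$$

The last identity holds because a path through $v$ and $f$ uses exactly one edge leaving $v$. Hence

$$Q_vz=\frac{p_v\eta_v(\alpha_v\beta_v-1)}{\Delta_v}\,g_v=-\frac{\eta_v}{o_v}\,g_v .$$

On the other hand, $(Rz)_e=\eta_v/o_v$ for every edge $e$ entering $v$. So $Q_vz$ cancels exactly these entries of $Rz$.

Now let $v$ be downstream, and let $\zeta_v$ be the sum of $b_{i(\pi)}a_\pi^2$ over the paths that contain $f$ and end at $v$. In the same way, $g_v^Tz=\zeta_vo_v$ and $h_v^Tz=\beta_v\zeta_vo_v$, so that $Q_vz=-(\zeta_v/p_v)h_v$. This cancels the entries $(Rz)_e=\zeta_v/p_v$ on the edges leaving $v$.

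Only the entry $f$ of $Rz$ remains. It equals $1$, since $z_f=p_ia_f^2o_j$. Thus $Qz$ is column $f$ of the identity matrix. ∎

So the estimates of two modules with no common node are asymptotically uncorrelated. Moreover, all the variances of a tree are obtained in $O(n)$ arithmetic operations. To write the trace, let $D_v^-$ and $D_v^+$ be the sums of $a_e^2$ over the edges entering and leaving $v$.

**Corollary 5.1.** *For a tree with a minimal EMP,*

$$J=\sum_{(u,v)}\frac1{p_uo_v}+\sum_{v\in\mathcal B}\frac{D_v^-+\alpha_vD_v^+}{\sigma_vo_v}+\sum_{v\in\mathcal C}\frac{\lambda_v(D_v^++\beta_vD_v^-)}{p_v}, \tag{5}$$

*where the first sum is over the edges.*

*Proof.* For $v\in\mathcal B$ we have $\beta_v=1$ and $\Delta_v=\sigma_vo_v$. For $v\in\mathcal C$ we have $\alpha_v=1$ and $\Delta_v=p_v/\lambda_v$. Now sum (4) over the edges. ∎

We call the summands of (5) *edge terms* and *node terms*. Three observations will be used repeatedly.

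- The node terms of sources and sinks vanish.
- Reversing all edges and exchanging $b_v$ with $c_v$ exchanges $p_v$ with $o_v$ and leaves $P$ unchanged. We refer to this as duality.
- In a uniformly excited network $J$ is proportional to $\lambda/\sigma$, so EMPs can be compared with $\sigma=\lambda=1$.

## 6. Which Nodes Should Be Excited?

All networks in this section are uniformly excited, and we take $\sigma=\lambda=1$.

### 6.1 Crosses

An $(m,k)$-*cross* has $m\ge1$ sources feeding one internal node, which in turn feeds $k\ge1$ sinks. Write $D^\pm$ for the values of $D^\pm_v$ at the internal node.

**Theorem 6.1.** *In a uniformly excited $(m,k)$-cross with arbitrary nonzero gains, exciting the internal node is strictly better than measuring it if and only if*

$$\frac{1+D^+}{D^-}+\frac{k-1}{D^-(1+D^-)}>\frac{1+D^-}{D^+}+\frac{m-1}{D^+(1+D^+)}. \tag{6}$$

*This holds whenever $k\ge m$ and $D^+\ge D^-$, with at least one of the two inequalities strict. For a fully symmetric cross it holds if and only if $k>m$.*

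*Proof.* If the internal node is excited, it has $p=1+D^-$ and $o=D^+$. By (5) and duality,

$$J_{\rm exc}=1+\frac{m+D^-}{D^+}+\frac{k-1}{1+D^-},\qquad J_{\rm meas}=1+\frac{k+D^+}{D^-}+\frac{m-1}{1+D^+}.$$

The difference $J_{\rm meas}-J_{\rm exc}$ is the left side of (6) minus the right side. The sufficient condition follows by comparing the two sides term by term. In the fully symmetric case $D^-=ms$ and $D^+=ks$, so the difference is positive for $k>m$, zero for $k=m$, and negative for $k<m$ by duality. ∎

The fully symmetric cases $(m,k)=(1,3)$ and $(3,1)$ give Theorems 6.1 and 6.2 of [MB]. In the first of them, the expressions above yield $J_{\rm exc}/J_{\rm meas}=(4s^2+11s+1)/[3(s+1)(4s+3)]$, which is the ratio found there.

### 6.2 Rooted trees of any depth

With several internal nodes the decisions interact. Exciting a node instead of measuring it helps the modules below it and harms those above it. The next result weighs these effects against each other.

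**Theorem 6.2.** *Let $k\ge3$ be an integer.*

1. *Consider a fully symmetric rooted tree in which every internal node has out-degree at least $k$. If $1/k\le s\le1-1/k$, then exciting all internal nodes is the unique optimal EMP.*
2. *If $0<s<1/k$ or $s\ge1-1/(k+2)$, there is a fully symmetric rooted tree, with all internal out-degrees equal to $k$, for which exciting all internal nodes is not optimal.*

*The dual statements hold for the reversed trees, with measuring in place of exciting.*

*Proof.* Let $d_v$ denote the out-degree of $v$. We first record two ways of grouping the terms of (5), both valid for all $s>0$.

Let $v$ have parent $u$, and put $\tau_v=s+1/p_u$. If $v$ is excited, then $\alpha_v=s/\tau_v$. If it is measured, then $p_v=sp_u$ and $\beta_v=1-1/o_v$. So the node term of $v$ plus the term of its *incoming* edge equals

$$\frac{\tau_v+d_vs^2/\tau_v}{o_v}\quad(v\in\mathcal B),\qquad\qquad \frac{d_v+1}{p_u}\quad(v\in\mathcal C). \tag{7}$$

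Let $H_v$ be the sum of $1/o_j$ over the children $j$ of $v$. The node term of $v$ plus the terms of its *outgoing* edges equals

$$\frac{s(d_v+1)}{o_v}+\frac{H_v-sd_v/o_v}{p_v}\quad(v\in\mathcal B),\qquad\qquad \frac{H_v+sd_v+s\beta_v}{p_v}\quad(v\in\mathcal C). \tag{8}$$

For $v\in\mathcal B$, the number $sd_v/o_v$ is the reciprocal of the mean of $o_j$ over the children, so it is at most $H_v$. Hence both expressions in (8) are nonincreasing in $p_v$ when the $o$'s are fixed.

*Part 1.* Since $ks\ge1$, induction from the sinks shows that $o_j\ge1$ at every node other than the source, under every minimal EMP.

Take a minimal EMP that measures some internal node. Choose such a node $v$ whose proper ancestors are all excited. We show that exciting $v$ instead strictly decreases $J$, which proves part 1.

This change increases $p$ at $v$ and its descendants, decreases $o$ at $v$ and its ancestors, and leaves all other values of $p$ and $o$ fixed. The affected terms form three disjoint groups.

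*(i) The proper descendants of $v$, with their outgoing edges.* By (8), their contribution does not increase.

*(ii) The node $v$, with all its incident edges.* Let $u$ be its parent, and write $d=d_v$, $x=1/p_u$ and $\tau=s+x$. Since $p_u$ is a partial sum of $1+s+s^2+\cdots$, we have $1-s<x\le1$, and so $1<\tau\le1+s$. Let $\mu\ge1$ be the mean of $o_j$ over the children of $v$. The change takes $1/p_v$ from $x/s$ to $x/\tau$. By (7), the contribution of this group decreases by

$$G=(d+1)x+\frac{H_vx^2}{s\tau}-\frac{\tau+ds^2/\tau}{sd\mu}. \tag{9}$$

The inequality between the arithmetic and harmonic means gives $H_v\ge d/\mu$. Therefore

$$G\ge(d+1)x+\frac1\mu\left(\frac{d^2x^2-\tau^2}{sd\tau}-\frac s\tau\right).$$

Now $(d-1)x>(k-1)(1-s)\ge(k-1)/k\ge s$, so $dx>\tau$. It follows that

$$G>(k+1)(1-s)-s. \tag{10}$$

*(iii) The internal proper ancestors of $v$, with their incoming edges.* List them upwards as $u_1,\dots,u_L$, where possibly $L=0$, and put $u_0=v$. Write $s^jZ_j$ for the value of $o_{u_j}$ after the change. Its value before the change was $s^j(Z_j+1)$. With $d_j=d_{u_j}$, recursion (2) gives

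$$Z_0\ge ks,\qquad Z_j-Z_{j-1}\ge(d_j-1)s^{1-j}\ge k-1 .$$

As in (ii), $1<\tau_{u_j}\le1+s$. By (7), the contribution of $u_j$ increases by at most

$$\frac{(1+s+d_js^2)\,s^{-j}}{Z_j(Z_j+1)}\le F\,\frac{Z_j-Z_{j-1}}{Z_j(Z_j+1)},\qquad F=\frac{1+s+ks^2}{s(k-1)}.$$

Here we used that $(1+s+ds^2)/(d-1)$ decreases in $d$. Moreover,

$$\left(Z_{j-1}+\tfrac k2\right)\left(Z_j+\tfrac k2\right)\le\left(Z_j+1-\tfrac k2\right)\left(Z_j+\tfrac k2\right)\le Z_j(Z_j+1).$$

So the total increase in this group is at most

$$F\sum_{j=1}^L\left(\frac1{Z_{j-1}+k/2}-\frac1{Z_j+k/2}\right)\le\frac{F}{k(s+1/2)}. \tag{11}$$

It remains to show that the right side of (10) exceeds that of (11). Their difference, multiplied by $(k-1)(s+1/2)$, is

$$\Phi(s)=(k-1)\left(s+\tfrac12\right)\big(k+1-(k+2)s\big)-s-\frac{1+s}{ks}.$$

This function is concave for $s>0$, so it suffices to check the endpoints:

$$\Phi\!\left(\tfrac1k\right)=\left(1+\tfrac2k\right)\left(\frac{(k-1)(k-2/k)}2-1\right)>0,\qquad \Phi\!\left(1-\tfrac1k\right)=\left(1-\tfrac1k\right)\left(3-\tfrac2k\right)-\frac k{k-1}.$$

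The last expression increases with $k$ and equals $1/18$ at $k=3$. This proves part 1.

*Part 2.* Start with all internal nodes excited. Take an internal node $v$ whose $k$ children are sinks, and measure it instead. Group (i) contributes nothing. Group (ii) increases by the quantity $G$ of (9), with $d=H_v=k$ and $\mu=1$. In group (iii), the contribution of every ancestor decreases.

Suppose $s\ge1-1/(k+2)$. Use complete $k$-ary trees of depth tending to infinity. If $s\ge1$, then $x\to0$ and $G\to-1-1/k$. If $s=1-\delta$ with $0<\delta\le1/(k+2)$, then $x\to\delta$, $\tau\to1$ and

$$sG\to(k+3)\delta-2\delta^2-1-\frac1k<0 .$$

In both cases the change decreases $J$ once the depth is large enough.

Suppose $s<1/k$. Take a path from the source through $u_L,\dots,u_1$ to $v$. Give each $u_j$ another $k-1$ children, each the root of a complete $k$-ary tree of height $h$. These roots have $o=(ks)^h$, so $Z_L\to ks$ as $h\to\infty$ with $L$ fixed. By (7), the contribution of $u_L$ decreases by at least $s^{-L}/(Z_L(Z_L+1))$. Meanwhile (9) gives $G\le k+1+k/s$, because $x\le1<\tau$. Choosing first $L$ and then $h$ large makes $J$ decrease. ∎

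So for each gain with $0<|a|<1$, the degree rule of [MB] is exactly right on fully symmetric rooted trees of every depth, once all internal out-degrees are at least $\max\{3,\,1/a^2,\,1/(1-a^2)\}$. For $|a|\ge1$, no lower bound on the degrees is enough.

### 6.3 Branches of any length

For the branch $1\to2\to\cdots\to n$, let $E_m$ be the EMP that excites $1,\dots,m$ and measures the other nodes, where $1\le m<n$.

**Theorem 6.3.** *For a fully symmetric branch with $s\ge1$, the optimal EMPs are exactly $E_{\lfloor n/2\rfloor}$ and $E_{\lceil n/2\rceil}$. For each fixed $0<s<1$ and all sufficiently large $n$, no $E_m$ is optimal.*

*Proof.* For a minimal EMP put

$$X_v=\sum_{i\in\mathcal B,\ i\le v}s^{-i},\qquad Y_v=\sum_{j\in\mathcal C,\ j\ge v}s^j,\qquad X=X_n,\qquad Y=Y_1 .$$

Then $p_v=s^vX_v$ and $o_v=s^{-v}Y_v$. Let $\deg v$ be $1$ at the two ends and $2$ elsewhere. Formula (5) becomes

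$$\frac Js=\sum_{v\in\mathcal B}\frac{s^v\deg v}{Y_v}+\sum_{v\in\mathcal C}\frac{s^{-v}\deg v}{X_v}-\frac1{X_1Y_1}+\sum_{v=2}^n\frac1{Y_v}\left(\frac1{X_{v-1}}-\frac1{X_v}\right).$$

Use $Y_v\le Y$ in the first and last sums and $X_v\le X$ in the second. The last sum then telescopes, and

$$\frac Js\ge\frac UY+\frac WX-\frac1{XY},\qquad U=\sum_{v\in\mathcal B}s^v\deg v,\quad W=\sum_{v\in\mathcal C}s^{-v}\deg v. \tag{12}$$

Equality holds for each $E_m$. For any other EMP, some excited node $v$ has $Y_v<Y$, and the inequality is strict.

Write $S_m=1+s+\dots+s^{m-1}$ and $l=n-m$. The values of the four quantities for $E_m$ are

$$X^*=s^{-m}S_m,\quad Y^*=s^{m+1}S_l,\quad U^*=s(2S_m-1),\quad W^*=s^{-n}(2S_l-1).$$

Hence, for all $s>0$,

$$J(E_m)=\frac{T_m+T_l-1}{S_mS_l},\qquad T_m=s^{1-m}S_m(2S_m-1)\ge1 . \tag{13}$$

Let $s\ge1$, and take a minimal EMP with $|\mathcal B|=m$. Then $X\le X^*$, $Y\le Y^*$, $U\ge U^*$ and $W\ge W^*$. Also $U\ge1/X$ and $W\ge1/Y\ge1/Y^*$, since $1\in\mathcal B$ and $n\in\mathcal C$. So the right side of (12) does not increase when we replace, in this order, $Y$ by $Y^*$, $X$ by $X^*$, and $U,W$ by $U^*,W^*$. Thus $E_m$ is strictly better than every other minimal EMP with $m$ excitations.

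It remains to choose $m$. For $s=1$ we have $T_m=2m^2-m$ and $S_mS_l=ml$. For $s>1$,

$$T_m=\frac{s\,\big(2s^m+(s+1)s^{-m}-s-3\big)}{(s-1)^2},\qquad S_mS_l=\frac{s^n+1-s^m-s^{l}}{(s-1)^2}.$$

In both cases the numerator of (13) is convex in $m$ and the denominator is strictly concave. Both are positive and symmetric about $n/2$. This proves the first claim.

Let $s<1$, and assume by symmetry that $m\ge n/2$. Then (13) gives $J(E_m)\ge(1-s)s^{1-n/2}$, which grows exponentially in $n$. Now excite the odd nodes smaller than $n$ and measure the others. This gives $p_v\ge s^2$ and $o_v\ge s$ for all $v$, so $J=O(n)$ by (5). ∎

The half-and-half rule is therefore optimal for fully symmetric branches of all lengths precisely when $|a|\ge1$.

## 7. When Is the SNR All That Counts?

We now return to arbitrary variances and allow any valid EMP. We say that the accuracy of $\hat a_e$ is *independent of the other modules* if, with $a_e$ and the variances fixed, $P_{ee}$ is constant as a function of the other nonzero gains.

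**Theorem 7.1.** *Consider a tree with a valid EMP and an edge $e=(u,v)$. The accuracy of $\hat a_e$ is independent of the other modules if and only if $u\in\mathcal B$, $v\in\mathcal C$, and at least one of the following holds:*

1. *$u$ is a source and $v$ is a sink;*
2. *$u$ is a source, $e$ is the only edge entering $v$, and $v\notin\mathcal B$;*
3. *$v$ is a sink, $e$ is the only edge leaving $u$, and $u\notin\mathcal C$.*

*In these cases $P_{ee}=\lambda_v/\sigma_u$. In all other cases with $u\in\mathcal B$ and $v\in\mathcal C$, we have $P_{ee}<\lambda_v/\sigma_u$ for all nonzero gains.*

*Proof.* If $u\notin\mathcal B$, then $u$ is not a source. Letting the gains entering $u$ tend to zero sends $p_u$ to zero and leaves $o_v$ fixed. By (4), $P_{ee}\to\infty$, so $P_{ee}$ is not constant. The case $v\notin\mathcal C$ is dual.

Suppose $u\in\mathcal B$ and $v\in\mathcal C$. By (2) and (3),

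$$\Delta_u\ge\sigma_ua_e^2o_v,\qquad \Delta_v\ge a_e^2p_u/\lambda_v . \tag{14}$$

The first inequality is tight exactly when $u\notin\mathcal C$ and $e$ is the only edge leaving $u$. The second is tight exactly when $v\notin\mathcal B$ and $e$ is the only edge entering $v$. Substitute (14) into (4), and use $1/p_u=(1-\alpha_u)/\sigma_u$ and $1/o_v=\lambda_v(1-\beta_v)$. This gives

$$P_{ee}\le\frac{\lambda_v}{\sigma_u}\Big[(1-\alpha_u)(1-\beta_v)+\alpha_u(1-\beta_v)+\beta_v(1-\alpha_u)\Big]=\frac{\lambda_v}{\sigma_u}(1-\alpha_u\beta_v).$$

Hence $P_{ee}\le\lambda_v/\sigma_u$. Equality holds if and only if three conditions are met: $\alpha_u\beta_v=0$; the first inequality in (14) is tight or $\alpha_u=0$; and the second is tight or $\beta_v=0$. Now $\alpha_u=0$ exactly when $u$ is a source, and $\beta_v=0$ exactly when $v$ is a sink. So equality holds precisely in cases 1 to 3.

Finally, let all other gains tend to zero. Then $p_u\to\sigma_u$, $o_v\to1/\lambda_v$ and $\alpha_u,\beta_v\to0$, while $\Delta_u,\Delta_v\ge\sigma_ua_e^2/\lambda_v$ by (14). Thus $P_{ee}\to\lambda_v/\sigma_u$. Outside cases 1 to 3, $P_{ee}$ is always strictly below this limit, so it is not constant. ∎

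For minimal EMPs, cases 2 and 3 contain Theorem 7.1 of [MB], without its requirement that the source or sink have only one neighbor. The theorem also explains why the variance of an outgoing module of the five-node cross is not the inverse SNR when the center is excited, as observed in [MB]. That variance is always strictly smaller.

## 8. Trees of Arbitrary Shape

In this section the input is a tree with rational gains and variances written in binary. We first show that, unless P = NP, no rule that can be evaluated in polynomial time always selects an optimal EMP.

**Theorem 8.1.** *Given a tree and a rational number $J^*$, it is NP-complete to decide whether some minimal EMP has $J\le J^*$. This remains true for rooted trees of depth three with all gains equal to $1$ and with node-dependent variances.*

*Proof.* Membership in NP follows from (5). We reduce from PARTITION, which is NP-complete (Karp, 1972). After normalization, an instance consists of positive rationals $\gamma_1,\dots,\gamma_L$ with sum $1$, where $L\ge2$. The question is whether some index set $I$ has $\gamma(I):=\sum_{i\in I}\gamma_i=1/2$.

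Take a source $u$, an edge $(u,v)$, and paths $v\to v_i\to v_i'$ for $i=1,\dots,L$. All gains are $1$. Put $\kappa=2+L/2$ and $\mu=\kappa/(L+1/2)^2<1$, and set

$$\sigma_u=\sigma_v=\lambda_{v_i'}=1,\qquad \lambda_{v_i}=\frac1{\gamma_i},\qquad \sigma_{v_i}=\frac2{1/\gamma_i-\mu\gamma_i}>0 .$$

The values $\lambda_u$ and $\sigma_{v_i'}$ play no role in a minimal EMP, and $\lambda_v$ is chosen below.

Suppose $v$ is excited, and let $I$ index the measured nodes $v_i$. Then $p_v=2$ and $o_v=L+\gamma(I)$. In (5), the node $v$ and the edge $(u,v)$ together contribute $\kappa/o_v$. The node $v_i$ and its two edges contribute $1/2+\lambda_{v_i}$ if $v_i$ is measured, and $1/2+2/\sigma_{v_i}$ if it is excited. Therefore

$$J=J_0+\mu\,\gamma(I)+\frac{\kappa}{L+\gamma(I)},\qquad J_0=\sum_{i=1}^L\left(\frac12+\frac1{\gamma_i}-\mu\gamma_i\right).$$

The function $x\mapsto\mu x+\kappa/(L+x)$ is strictly convex on $[0,1]$, with its minimum at $x=1/2$. Let $J^*=J_0+\mu/2+\kappa/(L+1/2)$. With $v$ excited, $J\le J^*$ holds if and only if $\gamma(I)=1/2$.

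Finally set $\lambda_v=J^*$. If $v$ is measured, its node term alone is at least $L\lambda_v>J^*$. All the numbers constructed have polynomial length, so the reduction is complete. ∎

The optimum can nevertheless be approximated arbitrarily well, because (2) and (5) are local and contain no subtraction. The proof combines two standard devices: rounding, in the spirit of Ibarra and Kim (1975), and dynamic programming over a tree (Bertelè and Brioschi, 1972).

**Theorem 8.2.** *For every tree with rational data and every rational $0<\varepsilon\le1$, a minimal EMP with $J\le(1+\varepsilon)J_{\rm opt}$ can be found in time polynomial in the input length and $1/\varepsilon$. For fully symmetric trees, an optimal EMP can be found in polynomial time if $s=1$, or if the length of the paths is bounded by a fixed constant.*

*Proof. Rounding.* Choose an integer $\nu$ such that $\delta=2^{1-\nu}$ lies in $(\varepsilon/(32n),\,\varepsilon/(16n)]$. Let $[x]$ be $x$ rounded up to $\nu$ significant binary digits, with $[0]=0$. Then $x\le[x]\le(1+\delta)x$.

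Fix an order of the edges at each node. Given a minimal EMP, evaluate (2) by adding one summand at a time in that order, and round after each addition, including the final addition of $b_v$ or $c_v$. Each of the two passes makes fewer than $2n$ roundings, and all summands are nonnegative. So every computed value lies between its true value and $\theta$ times that value, where $\theta=(1+\delta)^{2n}$.

Let $\tilde J$ be (5) evaluated at the computed values, with $\alpha_v=\bar p_v/p_v$ and $\beta_v=\bar o_v/o_v$. Term by term, $\theta^{-2}J\le\tilde J\le\theta^2J$. Any minimizer of $\tilde J$ therefore satisfies

$$J\le\theta^4J_{\rm opt}\le \exp(\varepsilon/2)\,J_{\rm opt}\le(1+\varepsilon)J_{\rm opt}.$$

Each true value or partial sum in (2) is a sum of at most $n$ products, each having at most $n$ factors among the $a_e^2$, $\sigma_i$ and $1/\lambda_j$. Hence all nonzero computed values, under all minimal EMPs, lie in $[2^{-\Lambda},2^{\Lambda}]$ for a computable $\Lambda$ that is polynomial in the input length. Together with zero, they belong to an explicit set $\Gamma$ of size $O(n\Lambda/\varepsilon)$.

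*Minimizing $\tilde J$.* Create a cell $(v,e)$ for each node $v$ and each edge $e$ incident to it. Join consecutive cells of the same node, and join the two cells of each edge. The cells form a tree with $2n-2$ vertices.

A state of the cell $(v,e)$ consists of the role of $v$ (excited or measured) and ten elements of $\Gamma$:

- the values $\bar p_v,p_v,\bar o_v,o_v$;
- the partial sums for $\bar p_v$ and for $\bar o_v$, before and after $e$ is processed;
- the values $p$ and $o$ at the other end of $e$.

We impose the following constraints:

- sources are excited and sinks are measured;
- in each cell, the partial sum to which $e$ contributes follows the rounded update, and the other partial sum is unchanged;
- the partial sums are zero at the start of the first cell of $v$, and equal $\bar p_v,\bar o_v$ at the end of its last cell;
- $p_v=[b_v+\bar p_v]$ and $o_v=[c_v+\bar o_v]$;
- adjacent cells agree on the quantities they share.

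Once the roles are fixed, the rounded recursions have a unique solution. So the assignments of states that satisfy the constraints correspond one-to-one to the minimal EMPs.

Each constraint involves one cell or two adjacent cells, and each term of $\tilde J$ can be assigned to one cell whose state determines it. Root the tree of cells. For each cell and each of its states, compute the least cost of its subtree by minimizing over the compatible states of each child. This finds a minimizer of $\tilde J$ with $O(n|\Gamma|^{20})$ operations on rationals of polynomial length.

*Exact cases.* Consider a fully symmetric tree whose paths have length at most $\ell$. Every value or partial sum in (2) is $\sigma$ or $1/\lambda$ times $\sum_{j=0}^{\ell}n_js^j$, with nonnegative integers $n_j$ of sum at most $n$. There are at most $2(n+1)^{\ell+1}$ such numbers, and at most $2(n+1)$ when $s=1$. Take them as $\Gamma$ and run the same dynamic program without rounding. ∎

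We have not tried to reduce the degree of the polynomial. The purpose of the theorem is to give a guarantee for every tree.

## 9. Conclusions

For tree networks with delayed gains and independent white signals, the covariance matrix under any valid EMP is determined by two scalar recursions. This formula extends the five-node cross theorems of [MB] to uniformly excited crosses with arbitrary degrees and gains. It identifies the optimal EMP of fully symmetric branches and of fully symmetric rooted trees with large degrees, in explicit ranges of the gain. It also characterizes the modules whose accuracy depends only on the SNR. For general trees, exact selection is NP-hard, while selection within a factor $1+\varepsilon$ takes polynomial time.

Two questions are not settled here. Theorem 6.2 leaves open the interval $1-1/k<s<1-1/(k+2)$. The complexity of exact selection also remains open for fully symmetric trees of unbounded depth with $s\ne1$.
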